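# Which Deduplication Constraints Can Be Approximated? A Trichotomy for Horn Dedupalog

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Dedupalog program asks for clusterings of several entity types that satisfy its hard rules and violate few of its soft rules. The guarantee published with the language excludes hard rules that link two entity types, such as *"duplicate papers have duplicate venues"*. We classify the approximability of every fixed *Horn* program. In such a program, rules are safe and constant-free, hard rules have positive conjunctive bodies, rules that force merges are non-recursive, and no body negates a clustering atom. Similarity labels, must-links and cannot-links are arbitrary input. A finite test puts each program in one of three classes. The first has randomized constant-factor approximations. The second has randomized polylogarithmic approximations and is at least as hard as Multicut. The third has no $2^{\log^{1-\epsilon}n}$-approximation unless NP ⊆ BPP. Self-joins, tables shared between rules and several clustering atoms per body are all allowed. The venue rule is in the second class, with ratio $O(\log n)$.**

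## I. Introduction

*Collective deduplication* decides which references denote the same entity, for several related entity types at once. Arasu, Ré and Suciu [1] made it a precise optimization problem with their language *Dedupalog*. Each entity type has a correlation clustering instance, and Datalog-style rules tie the instances together. Their leading example is a hard rule: if two paper references are merged, their venues must be merged too.

That example lies outside their approximation theorem, which requires that no hard rule have a clustering atom in its body. They point out that some programs beyond this fragment probably have no constant-factor approximation. This leaves open the basic question about the language: *for which programs can a near-optimal deduplication be found?*

The answer is sensitive to small changes in a program. We show that the venue rule has an $O(\log n)$-approximation. If the rule is applied only to papers with the same year, no polylogarithmic approximation exists unless NP ⊆ BPP. Adding a rule can also turn a hard program into an approximable one, so rules cannot be judged in isolation.

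In this work, we answer the question for all Horn programs, as defined in Sec. II, when the pairwise labels are arbitrary input. The deciding property is how the consequences of a merge spread. They may fall into a bounded number of clusters overall, or into a bounded number for each cluster that causes them, or into arbitrarily many. These three behaviors can be recognized on three copies of a rule body, and each leads to a different level of approximability.

**Contributions and Outline**

- In Sec. II, we define the test and state the trichotomy.
- In Sec. III, we give the algorithms. They round one linear program. For the second class, the cluster radius shrinks near any merge that an already clustered type has ruled out. The ratio is $O(\log^\Delta n)$, where $\Delta$ is the length of the longest chain of hard rules that force merges.
- In Sec. IV, we turn any failure of the test into a reduction from a cut problem. We also show that the exponent $\Delta$ cannot be improved for all programs without improving on $O(\log n)$ for Multicut.
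- In Sec. V, we obtain $O(\log n)$ for acyclic foreign keys at any depth, and show that recursive foreign keys can be much harder.

Sec. VI covers related work and Sec. VII concludes.

## II. Motivation and Formal Model

### A. Merge Rules by Example

Consider four programs, each with one hard rule.

```
(a) Venue*(x,y)  <= In(u,x), Preprint(v), Archive(y), Paper*(u,v)
(b) Venue*(x,y)  <= In(u,x), In(v,y), Paper*(u,v)
(c) Venue*(x,y)  <= In(u,x), In(v,y), Year(u,t), Year(v,t), Paper*(u,v)
(d) Author*(x,y) <= Wrote(u,i,x), Wrote(v,i,y), Paper*(u,v)
```

Rule (a) says that a duplicate of a preprint has the archive as its venue. All its consequences fall into one venue cluster. We will call it *anchored*.

Rule (b) is the venue rule, $\gamma_6$ in [1]. It can affect many venue clusters, but each paper cluster affects only one. We will call it *local*.

Under (c) and (d), joining two paper clusters can force many unrelated merges, one for each year or author position. We will call these rules *wide*.

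### B. Formal Syntax and Semantics

Fix entity types $R_1,\dots,R_k$. A *database* has disjoint finite sets of references, one per type, and tables whose typed columns hold references or plain values. A reference need not occur in any table. An *instance* adds a *clustering graph* [1] for each type: every pair of distinct references is labeled $[+]$ (similar), $[-]$ (dissimilar), $[=]$ (must-link) or $[\neq]$ (cannot-link). A *clustering* is an equivalence relation $\sim$ on each type.

A rule has head $R^*(x,y)$ or $\neg R^*(x,y)$. Its body is a conjunction of table atoms and clustering atoms $S^*(u,v)$. We call the latter *premises* and identify them with pairs $(u,v)$. Rules have no constants and are *safe*: each variable occurs in a positive table atom. Soft rules may also contain negated table atoms and inequalities. A hard rule is a *merge rule* if its head is positive, and a *denial* otherwise.

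*Definition 2.1:* A *Horn program* $\Gamma$ is a finite set of such rules in which every premise of a merge rule has a type strictly earlier than the head type. Denials and soft rules may be recursive.

The *height* of a type $S$ is 0 if no merge rule has a premise of type $S$. Otherwise it is one more than the largest height of the head type of such a rule. The *depth* $\Delta$ of $\Gamma$ is the largest height.

A *match* $h$ of a rule is an assignment that satisfies the body apart from the premises. We write $hx$ for $h(x)$. A match *fires* in a clustering if all its premises hold. It is *violated* if it fires and its head fails.

*Definition 2.2:* A clustering is *valid* if it respects all $[=]$ and $[\neq]$ labels and violates no match of a hard rule. It pays one for each separated $[+]$ pair and each merged $[-]$ pair. For each soft rule, it also pays one for each unordered pair of distinct references that is the head of a violated match.

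The program is fixed, $n$ is the size of the instance, and hidden constants depend on $\Gamma$. An *$\alpha$-approximation* is a randomized polynomial-time algorithm that reports when no valid clustering exists. Otherwise it returns a valid clustering of expected cost at most $\alpha(n)\,\mathrm{Opt}$.

**Relation to Dedupalog.** We allow many premises per body, where [1] allows one. We take the output of each type's soft-complete rule, and the user's must-links and cannot-links, as input labels. Our algorithms also cover built-in predicates and additional soft-complete rules, since these can be precomputed into tables. Our lower bounds use the freedom to choose the labels and tables arbitrarily. We do not cover negated clustering atoms in bodies, as in rule $\gamma_8$ of [1].

### C. The Classification

Let $A$ be a set of pairs of references in a database, each pair within one type. Its *closure* $\mathrm{cl}(A)$ is the least clustering that contains $A$ and satisfies all merge rules of $\Gamma$. We write $A\vdash a\sim b$ if $(a,b)\in\mathrm{cl}(A)$. A *homomorphism* of databases preserves types and maps the tuples of each table into that table.

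*Lemma 2.1:* Let $g:X\to Y$ be a homomorphism. Let $J$ be a clustering of $Y$ that satisfies the merge rules and contains $g(A)$. Then $g$ maps $\mathrm{cl}(A)$ into $J$. If $J$ satisfies the denials, so does $\mathrm{cl}(A)$.

*Proof:* If $h$ is a match of a hard rule in $X$, then $g\circ h$ is a match in $Y$. So the preimage of $J$ satisfies the merge rules. It contains $A$, and hence $\mathrm{cl}(A)$. A denial violated in $\mathrm{cl}(A)$ would map to one violated in $J$. ∎

Fix a merge rule $\rho$ with head variables $x,y$ and premise set $E$. Let $D$ be its *canonical database*: the table atoms of $\rho$, with variables read as distinct constants. Take three disjoint copies $D^0,D^1,D^2$, and use superscripts for the copies of variables and sets of premises. In the tests below, closures are taken in $D^0\sqcup D^1\sqcup D^2$ under the *whole* program.

A *trigger* of $\rho$ is an inclusion-minimal set $P\subseteq E$ such that

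$$E^0\cup P^1\ \vdash\ x^1\sim y^1. \tag{T}$$

A trigger exists because $E$ satisfies (T). Informally, it lists the premises that still matter once the rule has fired somewhere. Fix any trigger for each merge rule.

*Definition 2.3:* The rule $\rho$ is *dead* if the closure of $E$ in $D$ violates a denial. It is *anchored* if it is dead, or $P=\emptyset$, or

$$E^0\cup P^1\ \vdash\ x^1\sim x^0. \tag{A}$$

It is *local* if it is not anchored and every $(u,v)\in P$ satisfies

$$E^0\cup P^1\cup P^2\cup\{(u^1,u^2)\}\ \vdash\ x^1\sim x^2. \tag{L}$$

Otherwise it is *wide*. A program is *anchored* if all its merge rules are anchored, *wide* if some merge rule is wide, and *local* otherwise.

Each test computes a closure in a finite database, so the class of a program is decidable. The tests classify rules (a)–(d) as announced.

***Theorem 2.1 (Trichotomy):*** Let $\Gamma$ be a Horn program of depth $\Delta$.

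1. If $\Gamma$ is anchored, it has an $O(1)$-approximation.
2. If $\Gamma$ is local, it has an $O(\log^\Delta n)$-approximation, and Multicut reduces to it with a constant loss in the ratio. Under the Unique Games Conjecture, it therefore has no $O(1)$-approximation unless NP ⊆ BPP.
3. If $\Gamma$ is wide, it has no $2^{\log^{1-\epsilon}n}$-approximation for any $\epsilon>0$ unless NP ⊆ BPP.

A proof of the Unique Games Conjecture has recently been announced [2]. Given that result, NP ⊄ BPP alone separates the three classes. Every program is APX-hard, since with empty tables it contains correlation clustering [3].

## III. Main Algorithm

In this section, $\Gamma$ has no wide rule. We first set up a relaxation, then give a procedure for a single type, and then apply it to anchored and to local programs.

### A. The Relaxation

The algorithm enumerates polynomially many *guesses*. A guess declares each merge rule *active* or *inactive*, and dead rules are always inactive. For each active rule $\rho$ it names a match $w_\rho$, and we call $a_\rho=w_\rho x$ the *anchor* of $\rho$. It also says which anchors of the same type are equivalent.

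For each guess we solve a linear program. Its variables are a pseudometric $d$ with values in $[0,1]$ on each type, and a number $z_{\sigma,\{a,b\}}\ge0$ for each soft rule $\sigma$ and each pair of distinct references of its head type. For a match $h$, let $\Sigma(h)$ be the sum of $d(hu,hv)$ over all premises. The constraints are:

1. $d=0$ on $[=]$ pairs, and $d=1$ on $[\neq]$ pairs.
2. $d(hx,hy)\le\Sigma(h)$ for each match of a merge rule.
3. $d(hx,hy)+\Sigma(h)\ge1$ for each match of a denial.
4. $\Sigma(h)\ge1$ for each match of an inactive rule, and $\Sigma(w_\rho)=0$ for each active rule.
5. Anchors of the same type are at distance 0 or 1, as guessed.
6. For each match of a soft rule $\sigma$ with $hx\ne hy$, the variable $z_{\sigma,\{hx,hy\}}$ is at least $d(hx,hy)-\Sigma(h)$ if the head is positive, and at least $1-d(hx,hy)-\Sigma(h)$ if it is negative.

The objective is to minimize $\sum_{[+]}d+\sum_{[-]}(1-d)+\sum z$.

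A valid clustering gives a guess: activate the rules that fire, and name a firing match of each. By Lemma 2.1, no dead rule fires. The clustering then gives a 0/1 solution of the same cost. So if no guess is feasible, no valid clustering exists. Otherwise, we keep the guess and solution of least value $\mathrm{LP}\le\mathrm{Opt}$.

The next lemma turns the tests into statements about distances. For a match $h$ of an active rule with trigger $P$, put $|h|=\max_{(u,v)\in P}d(hu,hv)$, with $|h|=0$ if $P=\emptyset$.

*Lemma 3.1:* There is a constant $K\ge1$ such that, for all matches $h,h'$ of an active rule $\rho$:

(i) $d(hx,hy)\le K|h|$.

(ii) If $\rho$ is anchored and $P\ne\emptyset$, then $d(hx,a_\rho)\le K|h|$.

(iii) For each $(u,v)\in P$, $\ d(hx,h'x)\le K\max\{|h|,|h'|,d(hu,h'u)\}$.

*Proof:* Fix a derivation of $A\vdash a\sim b$ in a database $X$. We claim there is a constant $c$ such that every homomorphism $g$ from $X$ into the instance satisfies

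$$d(ga,gb)\le c\max_{(p,q)\in A}d(gp,gq).$$

Use induction on the derivation. Assumptions have $c=1$, reflexive pairs have $c=0$, and symmetry keeps $c$. Transitivity adds two constants, by the triangle inequality. A merge rule adds the constants of its premises, by constraint 2.

Apply the claim to the homomorphism that acts as $w_\rho,h,h'$ on $D^0,D^1,D^2$. The pairs of $E^0$ map to distance 0 by constraint 4. Now (T) gives (i), (A) gives (ii), and (L) gives (iii) for local rules. For anchored rules, (iii) follows from (ii) after doubling $K$. ∎

Let $m$ be the largest number of premises in a rule, and let $\delta=1/(4(m+1))$. Call a clustering *faithful* if its clusters have diameter at most $\delta$ and it separates no pair at distance 0. Call a pair *near* if its distance is at most $1/2$. Let $\mathrm{sep}(J)$ be the number of near pairs that $J$ separates. Whatever its label, a near pair contributes at least its distance to the objective, so

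$$\sum_{\{p,q\}\text{ near}}d(p,q)\le\mathrm{LP}. \tag{1}$$

*Lemma 3.2:* A faithful clustering $J$ that satisfies the active rules is valid. Its cost is at most $4\,\mathrm{LP}+(|\Gamma|+1)\,\mathrm{sep}(J)$.

*Proof:* Constraint 1 gives the hard labels. A firing match has $\Sigma(h)\le m\delta$. So by constraints 3 and 4, no denial is violated and no inactive rule fires.

A merged $[-]$ pair contributes at least $1-\delta$ to the objective. A violated soft rule with a negative head has $z\ge1-(m+1)\delta=3/4$. Every other unit of cost is paid at a separated pair, and each pair pays at most $|\Gamma|+1$ units. If the pair is near, $\mathrm{sep}(J)$ counts it. If not, the corresponding term of the objective is at least $1/2-m\delta\ge1/4$. ∎

It remains to satisfy the active rules while separating few near pairs.

### B. Clustering a Single Type

Let $B(p,t)$ be the closed ball of radius $t$ around $p$. Let $r\ge0$ be a function on the references of one type that is *1-Lipschitz*, meaning $|r(p)-r(q)|\le d(p,q)$. We use the random partition of Calinescu, Karloff and Rabani [4], with a radius that depends on the center. The analysis adapts that of Fakcharoenphol, Rao and Talwar [5].

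```
CARVE(r)
 1. Pick θ uniformly from [1/8, 1/4].
 2. Pick a uniformly random order of the references.
 3. Assign each q to the first c with d(q,c) ≤ θ·r(c).
 4. References assigned to the same c form a cluster.
```

Every $q$ is assigned, since $c=q$ qualifies. Each cluster lies in some ball $B(c,r(c)/4)$, and pairs at distance 0 stay together. We say that a set is *split* if it meets more than one cluster.

*Lemma 3.3:* If $0<t\le r(p)/64$, then

$$\Pr[B(p,t)\text{ is split}]\le\frac{32t}{r(p)}\,\ln\frac{|B(p,r(p))|}{|B(p,r(p)/64)|}.$$

*Proof:* Write $X=B(p,t)$ and $r_0=r(p)$. Say that $c$ *reaches* $X$ if $d(c,X)\le\theta r(c)$. This requires $d(c,X)\le r(c)/4$, and we call such a center a *candidate*. A candidate satisfies

$$d(c,p)\le (r_0+d(c,p))/4+r_0/64.$$

Hence $d(c,p)<r_0/2$ and $r(c)>r_0/2$. In particular, there are at most $|B(p,r_0)|$ candidates. List them as $c_1,c_2,\dots$ by increasing $\lambda(c)=d(c,X)/r(c)$.

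Suppose $X$ is split, and let $c_j$ be the first center in the random order that reaches $X$. It does not cover $X$, so

$$\lambda(c_j)\le\theta<\lambda(c_j)+2t/r(c_j)\le\lambda(c_j)+4t/r_0.$$

It also precedes $c_1,\dots,c_{j-1}$, which all reach $X$. For fixed $j$, these conditions on $\theta$ and on the order are independent. Together they have probability at most $32t/(jr_0)$.

The last display also forces $\lambda(c_j)>1/16$. Every $c\in B(p,r_0/64)$ has $\lambda(c)\le1/63$, so $j>|B(p,r_0/64)|$. Summing $1/j$ over the possible values of $j$ proves the lemma. ∎

In our application, $r$ will itself be random.

*Lemma 3.4:* Let $r\le\delta$ be a random 1-Lipschitz function with $\Pr[r(p)\le s]\le\Lambda s$ for all $p$ and all $s>0$. Run CARVE$(r)$ with fresh randomness. Then:

(i) $\Pr[B(p,t)\text{ is split}]=O(\Lambda t\log n)$ for all $p$ and all $t>0$.

(ii) The expected number of separated near pairs is $O(\Lambda)\,\mathrm{LP}$.

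*Proof:* (i) The event $r(p)<64t$ has probability at most $64\Lambda t$. For each integer $j$, the event $r(p)\in(2^{j-1},2^j]$ has probability at most $\Lambda2^j$. By Lemma 3.3, the outcomes with $r(p)\ge64t$ contribute at most

$$\sum_j\Lambda2^j\cdot\frac{64t}{2^j}\ln\frac{|B(p,2^j)|}{|B(p,2^{j-7})|}\le 7\cdot64\,\Lambda t\ln n,$$

because the sum telescopes.

(ii) Fix $p$ and condition on $r$. Let $X=B(p,r(p)/64)$ and $Y=B(p,1/2)\setminus X$. If $r(p)=0$, then $X$ is not split. Otherwise, Lemma 3.3 bounds the expected number of points of $X$ separated from $p$ by

$$|X|\cdot\tfrac12\ln(1+|Y|/|X|)\le|Y|/2.$$

So in expectation $p$ lies in at most $2|Y|$ separated near pairs. Over the choice of $r$, a near pair $\{p,q\}$ has $q\in Y$ with probability at most $64\Lambda d(p,q)$. Sum over $p$ and $q$, and use (1). ∎

Part (ii) loses no logarithm because every pair carries a label, which is what gives (1).

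### C. Anchored Programs

*Theorem 3.1:* Every anchored Horn program has an $O(1)$-approximation.

*Proof:* Put $\delta_k=\delta$ and $\delta_{i-1}=\delta_i/(8K)$. On type $R_i$, run CARVE with the constant function $\delta_i$. Then pick $\tau$ uniformly from $[\delta_i/4,\delta_i/2]$. For each anchor $a$ of this type, remove the points of $B(a,\tau)$ from their clusters and make them one cluster. By constraint 5, any two of these balls are equal or disjoint. The result is faithful, and clusters of type $R_i$ have diameter at most $\delta_i$.

Let $h$ be a firing match of an active rule $\rho$ with head type $R_i$. If $P=\emptyset$, then $d(hx,hy)=0$ by Lemma 3.1(i), so the head holds. Otherwise $|h|\le\delta_{i-1}$, because the premises have earlier types. By Lemma 3.1(i) and (ii), both $hx$ and $hy$ are within $2K\delta_{i-1}=\delta_i/4$ of $a_\rho$. So the head holds again.

Lemma 3.4(ii) applies with $\Lambda=1/\delta_i$. In addition, each anchor ball separates a pair $p,q$ with probability at most $4d(p,q)/\delta_i$. By (1), $\mathbf E[\mathrm{sep}]=O(\mathrm{LP})$. Lemma 3.2 completes the proof. ∎

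### D. Local Programs

We cluster the types in the order $R_k,\dots,R_1$. Once the head type of an active rule has been clustered, call a match $h$ of that rule *broken* if $hx\not\sim hy$. A broken match must not be allowed to fire, so we shrink the radius near its premises. On reaching a type $S$, we define

$$r(p)=\min\Big\{\delta,\ \min_{h,\,(u,v)}\big(|h|+d(p,hu)\big)\Big\} \tag{2}$$

and run CARVE$(r)$. The inner minimum ranges over the active rules, the premises $(u,v)$ of type $S$ in their triggers, and their broken matches $h$. These rules have head types later than $S$, so $r$ is well defined. It is 1-Lipschitz, as a minimum of 1-Lipschitz functions.

*Theorem 3.2:* On a Horn program of depth $\Delta$ with no wide rule, this algorithm is an $O(\log^\Delta n)$-approximation.

*Proof:* The output is faithful, by the properties of CARVE.

*Validity.* Suppose a broken match $h$ fires. Since $hx\not\sim hy$, we have $d(hx,hy)>0$, and so $|h|>0$ by Lemma 3.1(i). Choose $(u,v)\in P$ with $d(hu,hv)=|h|$. Both $hu$ and $hv$ lie in one ball $B(c,r(c)/4)$. So $|h|\le r(c)/2$, and in particular $r(c)>0$. But (2) gives

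$$r(c)\le|h|+d(c,hu)\le\tfrac34\,r(c),$$

a contradiction. Thus the active rules hold, and Lemma 3.2 gives validity.

*Cost.* We show by induction on $\eta$ that, on a type of height $\eta$,

$$\Pr[r(p)\le s]=O(s\log^\eta n)\quad\text{for all }p\text{ and all }s>0. \tag{3}$$

This is trivial for $s\ge\delta$. It is also trivial for $\eta=0$, where $r\equiv\delta$. Otherwise, the event $r(p)\le s$ means that, for one of constantly many choices of a rule and a premise $(u,v)$, the set

$$H=\{h:\ |h|+d(p,hu)\le s\}$$

contains a broken match.

The set $H$ does not depend on any random choice. If it is nonempty, fix $h_0\in H$. By Lemma 3.1, every $h\in H$ has $d(hx,h_0x)\le2Ks$ and $d(hx,hy)\le Ks$. So if any match in $H$ is broken, the single ball $B(h_0x,3Ks)$ is split. This ball belongs to a type of height at most $\eta-1$. By induction and Lemma 3.4(i), it is split with probability $O(s\log^\eta n)$. This proves (3).

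Lemma 3.4(ii) now gives $\mathbf E[\mathrm{sep}]=O(\log^\Delta n)\,\mathrm{LP}$, and Lemma 3.2 bounds the cost. ∎

*Example 3.1:* Rules $\gamma_1,\dots,\gamma_7$ of the running example of [1] form a local program of depth 1, once the similarity labels and the comparison $i\ne j$ are precomputed. They therefore have an $O(\log n)$-approximation.

## IV. Lower Bounds

### A. Two Cut Problems

Consider a multigraph $G$ with a label $\ell(f)$ on each edge $f$, and a set of terminal pairs of distinct vertices. A *solution* is a set of labels such that deleting their edges disconnects every terminal pair. We want a smallest solution, and may assume that it is nonempty and that every label is used. We need two special cases.

- *Label Cut* has one terminal pair. For every $\epsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\epsilon}N}$ on inputs of size $N$ [6].
- *Multicut* has a different label on each edge. It has an $O(\log N)$-approximation [7]. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant [8].

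The following theorem therefore completes the proof of Theorem 2.1. Throughout, $\alpha$ is nondecreasing.

*Theorem 4.1:* Suppose a Horn program $\Gamma$ has an $\alpha(n)$-approximation. If $\Gamma$ has a wide rule, then Label Cut has a $5\alpha(N^{O(1)})$-approximation. If $\Gamma$ has a local rule, the same holds for Multicut.

### B. The Reduction

The difficulty is that self-joins and other rules may act on a gadget in unintended ways. We keep the copies of the rule body disjoint and connect them only by must-links. Lemma 2.1 then maps any unintended merge to a derivation that the tests exclude.

Let $\rho$ be the wide or local rule, with head type $R$. It is not dead, and $P\ne\emptyset$. In the *wide case*, choose a premise $e=(u,v)\in P$ that fails (L). In the *local case*, choose any $e=(u,v)\in P$. Let $S$ be the type of $e$, and let $q$ be the number of labels.

*1) The instance:* The database is the disjoint union of $D^0$ and one copy $D^f$ of $D$ for each edge $f$. We call $x^f$ and $y^f$ the *ports* of $f$. We add two kinds of references that occur in no table:

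- the vertices of $G$, of type $R$;
- for each label $\ell$, two sets $U_\ell,U'_\ell$ of $W$ *weight references* each, of type $S$.

Here $W=(|\Gamma|+1+2q)M$, where $M$ is the number of non-weight references. The must-links are:

- (M1) the pairs of $E^0$, and of $(P\setminus\{e\})^f$ for each edge $f$;
- (M2) for each label $\ell$, all pairs within $U_\ell\cup\{u^f:\ell(f)=\ell\}$, and all pairs within $U'_\ell\cup\{v^f:\ell(f)=\ell\}$;
- (M3) $(x^f,a)$ and $(y^f,b)$ for each edge $f=(a,b)$, oriented arbitrarily.

Terminal pairs are labeled $[\neq]$. In the wide case, all remaining pairs of weight references are $[+]$. In the local case, only the pairs in the sets $U_\ell\times U'_\ell$ are $[+]$. Everything else is $[-]$. Put $\omega=qW^2$ in the wide case and $\omega=W^2$ in the local case.

*2) From clusterings to cuts:* Given a valid clustering, let $C$ be the set of labels $\ell$ for which $U_\ell$ and $U'_\ell$ are in different clusters. Consider an edge $f=(a,b)$ with $\ell(f)\notin C$. All pairs of $E^0\cup P^f$ are merged. By (T) and Lemma 2.1, $x^f\sim y^f$, and hence $a\sim b$. Since the terminal pairs are separated, $C$ is a solution.

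The clustering costs at least $\omega|C|$. This is immediate in the local case. In the wide case, fix $\ell\in C$. Each of the $2qW$ weight references is separated from all of $U_\ell$ or from all of $U'_\ell$. Summing over $\ell\in C$ gives at least $2qW^2|C|$ violated $[+]$ pairs, each counted at most twice.

*3) From cuts to clusterings:* Let $C$ be a solution. Let $A$ consist of (M1), (M2) and the pairs $U_\ell\times U'_\ell$ for $\ell\notin C$. In the wide case, also add $U_\ell\times U_{\ell'}$ for all $\ell,\ell'\notin C$. Let $J$ be the closure of $A$ together with (M3). It respects the must-links and the merge rules. We must check the denials and the cannot-links.

A *fold* is a homomorphism into $D^0\sqcup D^1\sqcup D^2$ of the following form. It fixes $D^0$ and sends each $D^f$ onto one of the three copies. It sends $U_\ell$ and $U'_\ell$ to the images of $u^f$ and $v^f$, for one chosen edge $f$ with label $\ell$. It sends the vertices of $G$ to $x^0$.

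*Claim 1: $J$ satisfies the denials.*

Fold every copy onto $D^0$. Then $A$ and (M3) map into the closure of $E^0$ in $D^0$, which contains $(x^0,y^0)$. That closure satisfies the denials because $\rho$ is not dead. Apply Lemma 2.1.

*Claim 2: If $\ell(f)\in C$, then $\mathrm{cl}(A)$ does not relate the two ports of $f$.*

Fold the edges with labels in $C$ onto $D^1$, and the others onto $D^0$. Then $A$ maps into the closure of $E^0\cup(P\setminus\{e\})^1$. This closure does not contain $(x^1,y^1)$, since $P$ is minimal.

*Claim 3: $\mathrm{cl}(A)$ does not relate ports of different edges. In the local case, it does not relate weight references of different labels.*

Fold one edge onto $D^1$ and all the others onto $D^2$. In the wide case, $A$ maps into

$$Q=\mathrm{cl}\big(E^0\cup P^1\cup P^2\cup\{(u^1,u^2)\}\big),$$

and $Q$ separates $x^1$ from $x^2$ by the choice of $e$.

In the local case the labels are distinct, so $A$ maps into $Q=\mathrm{cl}(E^0\cup P^1\cup P^2)$. If $Q$ related $x^1$ to $x^2$, then mapping $D^2$ onto $D^0$ would give (A). So $Q$ separates them. By (L), it then also separates $u^1$ from $u^2$.

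In both cases, $Q$ contains $(x^i,y^i)$ and $(u^i,v^i)$ for $i=1,2$. The claim follows from Lemma 2.1.

*Claim 4: $J$ separates every terminal pair.*

Merge rules are non-recursive, so adding (M3) changes nothing on the types before $R$. On type $R$, therefore, $J$ is the equivalence relation generated by $\mathrm{cl}(A)$ and (M3). Vertices are singletons in $\mathrm{cl}(A)$, and (M3) links each port to exactly one vertex. By Claims 2 and 3, a chain of related references can pass from one vertex to another only along an edge whose label is not in $C$. No path of such edges joins a terminal pair.

*4) The cost:* We have shown that $J$ is valid. By safety, the soft rules cost at most $|\Gamma|M^2$. Labeled pairs with a non-weight endpoint cost at most $M(M+2qW)$. Together these are at most $W^2\le\omega|C|$.

It remains to count pairs of weight references. On type $S$, $J$ agrees with $\mathrm{cl}(A)$. In the local case, these pairs cost at most $W^2|C|$ by Claim 3. In the wide case, each violated pair has an endpoint whose label is in $C$, so they cost at most $2W|C|\cdot2qW=4\omega|C|$.

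Thus $\mathrm{Opt}\le5\omega|C|$. The instance has polynomial size, so this and step 2 prove Theorem 4.1. ∎

### C. The Dependence on Depth

A local program can multiply instances of Multicut together. This accounts for the exponent in Theorem 3.2.

*Theorem 4.2:* For each $\Delta\ge1$ there is a local program of depth $\Delta$ for which an $\alpha(n)$-approximation gives a $(2\alpha(N^{O(\Delta)}))^{1/\Delta}$-approximation for Multicut. In particular, ratio $o(\log^\Delta n)$ for this program would give ratio $o(\log N)$ for Multicut.

*Proof:* The types are $S_0,\dots,S_\Delta$. For $1\le i\le\Delta$ there are two hard rules:

$$S_i^*(x,y)\Leftarrow F_i(u,x),\ F_i(v,y),\ S_{i-1}^*(u,v),$$
$$S_i^*(x,y)\Leftarrow F_i(u,x),\ H_i(u,v,y),\ S_{i-1}^*(u,v).$$

Each has its one premise as its trigger, and each fails (A). Both satisfy (L), by an application of the first rule. So the program is local. (The second rule on its own would be wide.)

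Given a Multicut instance $G$, consider words $w$ whose letters are edges of $G$. For $|w|<\Delta$, create a block $V_w=\{a_w:a\in V(G)\}$ of type $S_{\Delta-|w|}$, with the terminal pairs of $G$. Let $W$ be the total size of these blocks. For $|w|=\Delta$, the block $V_w$ has type $S_0$. It consists of two must-linked groups of $W$ references, with $[+]$ labels between the groups. It has one terminal pair, with one end in each group.

For a word $wf$ with $f=(a,b)$, let $i=\Delta-|w|$. Add $F_i(p,a_w)$ for every $p\in V_{wf}$, and $H_i(s,t,b_w)$ for every terminal pair $(s,t)$ of $V_{wf}$. In the block of the empty word, label the terminal pairs $[\neq]$. All other labels are $[-]$.

Let $C$ be an optimal multicut. If all letters of $w$ are in $C$, divide $V_w$ into the components of $G-C$, or into its two groups when $|w|=\Delta$. Make every other block a single cluster. The first rule holds because $F_i$ is constant on each block. If a terminal pair of $V_{wf}$ is merged, then $V_w$ is a single cluster or $f\notin C$. Either way $a_w\sim b_w$, so the second rule holds. The cost is at most $W^2|C|^\Delta+W^2\le2W^2|C|^\Delta$.

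Conversely, take a valid clustering. Call $w$ *separating* if all terminal pairs of $V_w$ are separated. The empty word is separating. If $w$ is separating and $|w|<\Delta$, then the set $C_w$ of edges $(a,b)$ with $a_w\not\sim b_w$ is a multicut. By the second rule, $wf$ is separating for every $f\in C_w$.

Return the smallest of these multicuts, and let $c$ be its size. At least $c^\Delta$ words of length $\Delta$ are separating, so the clustering costs at least $W^2c^\Delta$. Hence $(\mathbf E c)^\Delta\le\mathbf E[c^\Delta]\le2\alpha|C|^\Delta$. ∎

## V. Discussion

We look more closely at rules shaped like the venue rule. A *foreign key rule* is a hard rule $R^*(x,y)\Leftarrow F(u,x),F(v,y),S^*(u,v)$. The table $F$ need not be total or single-valued.

### A. Extension 1: Chains of Foreign Keys

*Proposition 5.1:* A Horn program whose merge rules are all foreign key rules has an $O(\log n)$-approximation, whatever its depth.

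*Proof:* Solve the relaxation of Sec. III-A. A *chain* is a sequence of merge rules in which each head type is the next premise type. Each type also has an empty chain. There are constantly many chains.

For a chain $\pi$ and a reference $c$ of its last type, we define a 1-Lipschitz function $g_{\pi,c}$ on its first type. For the empty chain, let $g_{\pi,c}(p)=d(p,c)$. If $\rho$ uses the table $F$, let

$$g_{\rho\pi,c}(p)=\min\Big\{1,\ \min_{(a,b)\in F}\big(d(p,a)+g_{\pi,c}(b)\big)\Big\}.$$

For $(a,b),(a',b')\in F$, constraint 2 gives

$$d(a,a')+g_{\pi,c}(b')\ge d(b,b')+g_{\pi,c}(b')\ge g_{\pi,c}(b).$$

Hence $g_{\rho\pi,c}(a)=g_{\pi,c}(b)$ whenever $(a,b)\in F$.

Pick $\tau$ uniformly from $[\delta/4,\delta/2]$, and order each type at random. The *$\pi$-color* of $p$ is the first $c$ with $g_{\pi,c}(p)\le\tau$, or $\bot$ if there is none. Merge two references when their colors agree for every chain that starts at their type.

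Pairs at distance 0 get the same colors, and the empty chain bounds diameters by $\delta$. So the clustering is faithful. For $(a,b)\in F$, the $\rho\pi$-color of $a$ is the $\pi$-color of $b$. So every merge rule holds.

Finally, fix $p,q,\pi$, and sort the centers $c$ by $\min\{g_{\pi,c}(p),g_{\pi,c}(q)\}$. The $j$-th center can be the first to reach the pair, and reach only one end, only if it precedes the $j-1$ centers before it and $\tau$ falls in an interval of length at most $d(p,q)$. This has probability at most $4d(p,q)/(j\delta)$. Sum over $j$ and $\pi$, and apply (1) and Lemma 3.2. ∎

### B. Extension 2: Recursion

Dedupalog forbids recursive hard rules, and our upper bounds need this restriction for merge rules.

*Proposition 5.2:* The program with one type and the two hard rules $R^*(x,y)\Leftarrow F_j(u,x),F_j(v,y),R^*(u,v)$, for $j=1,2$, has no $2^{\log^{1-\epsilon}n}$-approximation for any $\epsilon>0$ unless NP ⊆ BPP.

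*Proof:* We reduce from Label Cut. The vertices are references, and the terminal pair is $[\neq]$. For a label $\ell$ with edges $(a_1,b_1),\dots,(a_t,b_t)$, create new references $u_1,v_1,\dots,u_t,v_t$. Add $F_1(u_i,u_{i+1})$ and $F_1(v_i,v_{i+1})$ for $i<t$. Add $F_2(u_i,a_i)$ and $F_2(v_i,b_i)$ for all $i$. Must-link weight sets $U_\ell$ and $U'_\ell$ to $u_1$ and $v_1$, with $W$ chosen as in Sec. IV-B. Label $U_\ell\times U'_\ell$ with $[+]$, and everything else with $[-]$.

Merging $u_1$ with $v_1$ forces $a_i\sim b_i$ for all $i$. So every valid clustering yields a solution $C$ and costs at least $W^2|C|$.

Conversely, given a solution $C$, merge each $u_i$ with $v_i$ for the labels outside $C$. Cluster the vertices by the components that remain after deleting the edges with labels in $C$. Together with the must-links, this is valid and costs at most $2W^2|C|$. ∎

## VI. Related Work

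The model is due to Arasu, Ré and Suciu [1]. The programs covered by their Theorem 3.2 have no premises in hard rules, so the Horn programs among them are anchored. Our proofs do not use that theorem or its algorithm. Their Sec. V-A observes that a hard rule between two types can simulate edge weights, and so encode Multicut. The local case of Theorem 4.1 develops that idea. We know of no earlier classification of the approximability of deduplication programs.

Correlation clustering was introduced by Bansal, Blum and Chawla [9]. The metric relaxation and the equivalence of the weighted problem with Multicut come from [3], [10]. For one type with must-links and cannot-links, van Zuylen and Williamson [11] gave a 3-approximation, and recent work studies the optimal constant [12], [13], [14]. Our constants are much larger in that special case. Hierarchical correlation clustering, which has a constant-factor approximation [15], corresponds to a chain of foreign keys whose tables are bijections.

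Our rounding builds on the random partitions of [4], [5]. Adriaens [13] applied such partitions to constrained correlation clustering on one type. Partitions whose scale follows the distance to a given set appear in the Lipschitz extension work of Lee and Naor [16]. Here the scale is set by the random outcome on other entity types, and the tests of Sec. II-C control its distribution. Reasoning with canonical databases and homomorphisms goes back to Chandra and Merlin [17].

Approximability classifications are known for Boolean constraint languages [18]. The closest to ours is that of Osipov and Wahlström [19] for languages defined by equalities. They show that no nontrivial such language has a constant-factor approximation under the Unique Games Conjecture, and they classify parameterized approximability. In their model, constraints can be placed freely and pairs can be left unlabeled. In ours, every pair is labeled and a rule applies to all matches of a query, which can rule out the instances needed for hardness.

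Other logical frameworks for entity resolution, such as matching dependencies [20] and LACE [21], have complexity results for query answering and related decision problems. Those results do not concern approximating a clustering cost.

## VII. Conclusion

For Horn programs with arbitrary pairwise labels, a test on three copies of each rule body determines which of three levels of approximability applies. Several questions remain open. We do not know the best exponent for each individual local program. Negated clustering atoms and recursive merge rules are unclassified, as are inputs without must-links and cannot-links. Finally, our algorithms solve polynomially many linear programs, and we do not know whether their guarantees can be reached in near-linear time.
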